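\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bT}{\hat{\boldsymbol{\Theta}}_0}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\smx}{smx}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\diam}{diam}

\title{Sharp Linearization Rates for Classification\\ with Wide Neural Networks}
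\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network of width $n$ trained with cross-entropy is known to stay within $(\log n)^c/\sqrt n$ of its linearization, provided a fixed amount of regularization or label smoothing is used. Without either, the Neural Tangent Kernel (NTK) eventually leaves its initial value. In this paper, we remove both conditions and determine the order of the error. For smooth fully connected networks of any fixed depth, every convex loss and every regularization strength $\beta\ge0$, the error is $O((R^2+R^3)/n)$ uniformly over inputs. Here $R$ is the distance from initialization reached by the \emph{linearized} model. It may be as large as a constant times $\sqrt n$, and the constants depend on neither the loss nor $\beta$. Under the earlier conditions this gives the rate $1/n$ for all times. For unregularized cross-entropy with one-hot labels, it shows that the logits follow the linearized model as long as $\log t=o(n^{1/3})$, and that the NTK is asymptotically constant as long as $\log t=o(n^{1/2})$. An explicit example shows that the rate and both time scales are optimal.
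\end{abstract}

\section{Introduction}

The neural tangent kernel (NTK) of \citet{jacot2018} reduces the training of a wide network to the training of a model that is linear in its parameters \citep{lee2019}. For the square loss, this reduction is valid at all times because the parameters move only a bounded distance. For cross-entropy with one-hot labels the loss has no minimizer, and \citet{yu2025} show that at every finite width the empirical NTK eventually departs from its infinite-width limit.

\citet{plenk2026} restore the approximation by changing the objective. Their main theorem bounds the distance between a network of width $n$ and its linearization by $C(\log n)^c/\sqrt n$, for all inputs and times, in two situations. Either a regularizer of fixed strength $\beta>0$ is added, or the loss has a positive definite Hessian and satisfies a two-sided Polyak--{\L}ojasiewicz (PL) inequality, as with label smoothing. Their constants blow up as the regularization or smoothing vanishes. This leaves open the true size of the error, how much regularization is needed, and how long the approximation lasts without any.

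We answer these questions with one estimate that holds for all convex losses. For cross-entropy, the answers depend on the training time $t$, the regularizer $\beta$ and the smallest target probability $p_{\min}$ only through
\begin{equation}\label{eq:Lambda}
\Lambda_t:=\log\bigl(2+\min\{t,\ 1/\beta,\ 1/p_{\min}\}\bigr),\qquad 1/0:=\infty .
\end{equation}
Our contributions are the following.
\begin{itemize}
\item We bound the linearization error by $C(R_t^2+R_t^3)/n$ and the change of the NTK by $C(R_t+R_t^2)/n$, where $R_t\le c\sqrt n$ is the displacement of the linearized model. The constants are the same for all convex losses and all $\beta\ge0$ (Theorem~\ref{thm:main}).
\item We deduce the all-time rate $1/n$ whenever $\beta>0$ or the loss has a minimizer. No PL inequality or strict convexity is needed (Corollary~\ref{cor:alltime}).
\item For cross-entropy with arbitrary targets, including one-hot targets with $\beta=0$, we obtain the bounds $C\Lambda_t^3/n$ for the logits and $C\Lambda_t^2/n$ for the NTK (Theorem~\ref{thm:ce}).
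\item We prove matching lower bounds for an explicit network. They also hold for the predicted probabilities (Theorem~\ref{thm:lower}).
\end{itemize}
For the square loss, a rate of $1/n$ up to logarithms is due to \citet{huang2020}. Section~\ref{sec:related} compares the results.

\section{Preliminaries}

\subsection{Fully connected networks in NTK parametrization}

We use the model of \citet{plenk2026}. Inputs lie in a compact set $M\subset\R^d$, and the network has $L\ge1$ hidden layers of width $n$ and $K$ outputs. Collect the weights and biases of layer $l$ in the matrix $\theta^l=(W^l,b^l)$, and set
\begin{equation}
h^0=(x/\sqrt d,\,1),\qquad z^l=\theta^lh^{l-1},\qquad h^l=(\phi(z^l)/\sqrt n,\,1),\qquad f_\theta(x)=z^{L+1}\in\R^K .
\end{equation}
At the initialization $\theta_0$ all entries are independent centered Gaussians, with variance $\sigma_{w,l}^2$ in $W^l$ and $\sigma_{b,l}^2$ in $b^l$. All layers are trained. We write $\norm\cdot$ for the Euclidean norm of a vector, including the parameter vector $\theta$, and for the operator norm of a matrix.

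\begin{assumption}\label{ass:phi}
The activation $\phi$ is $C^3$, and $\phi',\phi'',\phi'''$ are bounded.
\end{assumption}

Examples are tanh, erf, softplus, GELU and SiLU. \citet{plenk2026} assume one derivative less, and Theorem~\ref{thm:main} has a version for that case as well.

Let $J_\theta(x)$ be the Jacobian of $f_\theta(x)$ in $\theta$, and let $\hat\Theta_\theta(x,x')=J_\theta(x)J_\theta(x')^\top$ be the empirical NTK. Fix training inputs $\bx=(\bx_1,\dots,\bx_N)$ in $M$. Stacking over them gives $\bff_\theta=f_\theta(\bx)\in\R^{NK}$, $\bJ_\theta=J_\theta(\bx)$ and $\bT=\bJ_{\theta_0}\bJ_{\theta_0}^\top$. As $n\to\infty$, the matrix $\bT$ converges in probability to a deterministic matrix $\Theta_{\bx,\bx}$ \citep{jacot2018,yang2020}.

\begin{assumption}\label{ass:pd}
The matrix $\Theta_{\bx,\bx}$ is positive definite.
\end{assumption}

This is the usual nondegeneracy condition. See \citet{carvalho2025} for its verification for distinct inputs and non-polynomial activations.

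Throughout, $\delta_0\in(0,1)$ is a failure probability. Unless stated otherwise, the positive constants $c,C,n_0$ depend only on $d,K,L,\phi$, the variances, $M$, $\bx$ and $\delta_0$. They may change from line to line.

\subsection{The loss and its gradient flow}

A \emph{convex loss} is a convex $C^2$ function $\cC:\R^{NK}\to\R$. For $\beta\ge0$, training follows the gradient flow of $\cC(\bff_\theta)+\frac\beta2\norm{\theta-\theta_0}^2$ from $\theta_0$:
\begin{equation}\label{eq:flow}
\dot\theta_t=-\bJ_{\theta_t}^\top\nabla\cC(\bff_{\theta_t})-\beta(\theta_t-\theta_0).
\end{equation}
We set the learning rate to one, since it only rescales time.

\subsection{The linearized network and its displacement}

The linearized network is $f^\lin_\theta(x)=f_{\theta_0}(x)+J_{\theta_0}(x)(\theta-\theta_0)$. Training it on the same objective from $\theta_0$ gives
\begin{equation}\label{eq:linflow}
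\dot\theta^\lin_t=-\bJ_{\theta_0}^\top\nabla\cC(g_t(\bx))-\beta(\theta^\lin_t-\theta_0),
\qquad g_t:=f^\lin_{\theta^\lin_t}.
\end{equation}
This is the gradient flow of a convex function, so it exists for all $t\ge0$. Its \emph{displacement} is
\begin{equation}
R_t:=\sup_{0\le s\le t}\norm{\theta^\lin_s-\theta_0}.
\end{equation}
This quantity is determined by the kernel method alone and does not involve the trained network.

\section{Theoretical results for convex loss functions}

\subsection{Approximation by the linearized network}

Our main theorem controls the network in terms of $R_t$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:phi} and~\ref{ass:pd} hold. There are $c,C,n_0$ such that for every $n\ge n_0$ the following holds on an event $\cE$ of probability at least $1-\delta_0$ over $\theta_0$. For every convex loss, every $\beta\ge0$ and every $t\ge0$ with $R_t\le c\sqrt n$, the flow \eqref{eq:flow} exists on $[0,t]$ and
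\begin{align}
\sup_{x\in M}\norm{f_{\theta_t}(x)-g_t(x)}&\le C\,\frac{R_t^2+R_t^3}{n},\label{eq:mainf}\\
\sup_{x,x'\in M}\norm{\hat\Theta_{\theta_t}(x,x')-\hat\Theta_{\theta_0}(x,x')}&\le C\,\frac{R_t+R_t^2}{n},\label{eq:maink}\\
\norm{\theta_t-\theta_t^\lin}&\le C\,\frac{R_t^2}{\sqrt n}.\label{eq:mainp}
\end{align}
If $\phi$ is only $C^2$ with $\phi'$ and $\phi''$ bounded, the same holds with right-hand sides $CR_t^2/\sqrt n$ in \eqref{eq:mainf} and $CR_t/\sqrt n$ in \eqref{eq:maink}.
\end{theorem}

Neither the event nor the constants depend on $\cC$, $\beta$ or $t$. These may therefore vary with the width.

The proof is in Appendix~\ref{app:main} and has two ingredients. The first concerns the network. The parameters stay within $O(R_t^2/\sqrt n)$ of the affine space through $\theta_0$ spanned by the initial gradients. On this thin set, the first-order change of the NTK is odd in the output weights and nearly cancels, while the remainder is controlled by fourth moments at initialization (Appendices~\ref{app:init} and~\ref{app:jac}).

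The second ingredient concerns the loss. Errors accumulate in proportion to the time integral of $\norm{\nabla\cC}$. \citet{plenk2026} control their errors through exponential convergence, which fails for one-hot targets when $\beta=0$. We use instead that an approximate gradient flow of a convex function on $\R^{NK}$ has length at most a constant times its diameter (Appendix~\ref{app:length}). This requires no rate of convergence.

\subsection{Bounds that hold for all times}

To apply Theorem~\ref{thm:main}, it remains to bound the displacement of a convex gradient flow.

\begin{lemma}\label{lem:radius}
On $\cE$ we have $\norm{\bff_{\theta_0}}\le C$, and the following holds for every convex loss and all $t\ge0$.
\begin{enumerate}
\item[(a)] If $\beta>0$, then $R_t\le C\norm{\nabla\cC(\bff_{\theta_0})}/\beta$.
\item[(b)] If $\inf\cC>-\infty$, then for all $\beta\ge0$ and $\bz\in\R^{NK}$,
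\[
R_t\le C\norm{\bz-\bff_{\theta_0}}+\sqrt{2\min\{t,1/\beta\}\,(\cC(\bz)-\inf\cC)}.
\]
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:lin}. Part (a), or part (b) with $\bz$ a minimizer, bounds $R_t$ independently of $t$ and $n$. Theorem~\ref{thm:main} then gives the following.

\begin{corollary}\label{cor:alltime}
Let Assumptions~\ref{ass:phi} and~\ref{ass:pd} hold. Fix a convex loss $\cC$ and $\beta\ge0$, and suppose that $\beta>0$ or that $\cC$ attains its infimum. There is $C'$, depending also on $\cC$ and $\beta$, such that for all large $n$, with probability at least $1-\delta_0$,
\begin{equation}
\sup_{t\ge0}\ \sup_{x\in M}\ \norm{f_{\theta_t}(x)-g_t(x)}\le\frac{C'}{n}.
\end{equation}
If $\phi$ is only $C^2$ with $\phi'$ and $\phi''$ bounded, the bound is $C'/\sqrt n$.
\end{corollary}

This covers every loss in Theorem~3.1 of \citet{plenk2026}. Indeed, for $\beta=0$ they assume a positive definite Hessian and $2\mu(\cC-\inf\cC)\le\norm{\nabla\cC}^2\le2K_2(\cC-\inf\cC)$ on a sublevel set. The gradient flow of $\cC$ started in that set then has exponentially decaying speed, so it converges to a minimizer.

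The corollary also covers label-smoothed softmax cross-entropy without a reference class. There, \citet{plenk2026} control only the centered logits, and their bound allows the remaining component to drift linearly in time. Corollary~\ref{cor:alltime} rules out this drift.

\section{The extent of the NTK regime for classification}

\subsection{Upper bounds for cross-entropy}

Let $\bp_1,\dots,\bp_N$ be probability vectors on $K$ classes, let $\smx$ denote the softmax, and consider
\[
\cC(\bz)=-\sum_{i=1}^N\sum_{k=1}^K\bp_{ik}\log\smx(\bz_i)_k .
\]
We also allow the variant with an additional reference class whose logit is fixed to zero. In both cases $p_{\min}\ge0$ is the smallest target probability over all points and classes, and $\Lambda_t$ is given by \eqref{eq:Lambda}.

\begin{theorem}\label{thm:ce}
Let Assumptions~\ref{ass:phi} and~\ref{ass:pd} hold. There are $c,C$ such that on $\cE$, for all targets, all $\beta\ge0$ and all $t\ge0$ with $\Lambda_t\le c\sqrt n$, we have $R_t\le C\Lambda_t$ and
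\begin{equation}
\sup_{x\in M}\norm{f_{\theta_t}(x)-g_t(x)}\le C\,\frac{\Lambda_t^3}{n},\qquad
\sup_{x,x'\in M}\norm{\hat\Theta_{\theta_t}(x,x')-\hat\Theta_{\theta_0}(x,x')}\le C\,\frac{\Lambda_t^2}{n}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:lin}. Since the softmax is Lipschitz, the first bound also holds for the predicted probabilities.

Early stopping, regularization and label smoothing are thus interchangeable in these bounds, and very little of any one suffices. Without regularization or smoothing, the error is $O((\log n)^3/n)$ on every time horizon that is polynomial in $n$. It tends to zero uniformly over all times as soon as $\max\{\beta,p_{\min}\}\ge\exp(-o(n^{1/3}))$.

\subsection{Matching lower bounds}

Both bounds are attained with one hidden layer and one training point. Take $d=K=L=N=1$, $\phi=\sin$, and all variances equal to one. Use the binary cross-entropy
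\[
\cC(z)=\log(1+e^z)-(1-p_{\min})z,\qquad p_{\min}\in[0,\tfrac12],
\]
and write $\sigma(z)=1/(1+e^{-z})$ for the predicted probability. Assumption~\ref{ass:pd} holds because the output bias contributes $1$ to the NTK.

\begin{theorem}\label{thm:lower}
There are a training input $x_1$ and a test input $x_*$ with the following property. For every $\delta_0$ there are $c,\Lambda_*,n_0>0$ such that for $n\ge n_0$, with probability at least $1-\delta_0$,
\begin{gather*}
|f_{\theta_t}(x_*)-g_t(x_*)|\ge c\,\frac{\Lambda_t^3}{n},\qquad
|\sigma(f_{\theta_t}(x_*))-\sigma(g_t(x_*))|\ge c\min\Bigl\{1,\frac{\Lambda_t^3}{n}\Bigr\},\\
|\hat\Theta_{\theta_t}(x_1,x_1)-\hat\Theta_{\theta_0}(x_1,x_1)|\ge c\,\frac{\Lambda_t^2}{n}
\end{gather*}
whenever $\Lambda_*\le\Lambda_t\le c\sqrt n$ and either (i) $\beta=0$ and $t<\infty$, or (ii) $\beta>0$ and $t=\infty$. In case (ii), $\theta_\infty$ is any limit point of the flow, which is bounded.
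\end{theorem}

The proof is in Appendix~\ref{app:lower}. Taking $\beta$ or $p_{\min}$ small and fixed shows that the rate $1/n$ in Corollary~\ref{cor:alltime} is optimal. Case (ii) shows that $\beta=\exp(-an^{1/3})$ is not enough regularization for any fixed $a>0$.

Now take $\beta=p_{\min}=0$ and time horizons $T_n\ge2$. In this example, Theorems~\ref{thm:ce} and~\ref{thm:lower} give two thresholds for convergence in probability, uniformly on $[0,T_n]$:
\begin{align*}
\text{the prediction error tends to zero}&\iff\log T_n=o(n^{1/3}),\\
\text{the change of the NTK tends to zero}&\iff\log T_n=o(n^{1/2}).
\end{align*}
Between these scales the NTK is asymptotically constant, yet the network and its linearization predict different probabilities. Constancy of the NTK alone therefore does not justify linearization in classification.

\section{Related Work}\label{sec:related}

The closest work is \citet{plenk2026}. We take from it the setting, the treatment of the softmax as part of the loss, and the comparison of the two flows in the inverse-NTK norm. Their proof rests on the Hessian bound of \citet{liu2020}, so it applies to other architectures that satisfy this bound, and for $\beta>0$ it does not need Assumption~\ref{ass:pd}. Our sharper estimates use the fully connected structure. Earlier all-time comparisons concern the square loss or strongly convex losses \citep{lee2019,chizat2019}. \citet{boix2023} find the tight relation between output scaling and training time for general models under the square loss. Recent quantitative comparisons with the infinite-width limit have errors polynomial in the training time \citep{zhou2026}, or treat a fixed number of steps for general architectures \citep{qtp2026}.

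The $1/n$ variation of the NTK was observed numerically by \citet{lee2019} and derived diagrammatically by \citet{dyer2020}. See also \citet{shemur2024}. \citet{huang2020} prove it, up to logarithms, for the square loss, under higher smoothness of $\phi$, a linear independence condition on the data, and for times below $\sqrt n$. Their bounds on the training set already have the shape of \eqref{eq:mainf} and \eqref{eq:maink}, with $t$ in place of $R_t$. The cancellation in Lemma~\ref{lem:hess} corresponds to the vanishing of their odd-order limiting kernels. The new points here are the replacement of time by displacement for arbitrary convex losses and regularizers, the uniformity over test inputs with no logarithmic loss, the range $R_t\le c\sqrt n$, and the lower bounds.

For the logistic loss, \citet{ji2020} and \citet{taheri2024} show that the parameters move only $O(\log t)$, so that a width polylogarithmic in $t$ suffices for optimization and generalization. Lemma~\ref{lem:radius}(b) is the same comparator argument, applied to the linearized model. Those results bound the risk, whereas we bound the distance between two trained predictors. Transitions out of the kernel regime in classification are also known for diagonal linear networks at very small loss \citep{moroshko2020}, and for homogeneous networks with large initialization and weight decay \citep{lyu2024}.

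Length bounds for convex gradient flows go back to \citet{manselli1991}. See \citet{gupta2021} for their role in optimization. Step~1 of Lemma~\ref{lem:length} is the rectifiability argument for $\lambda$-curves of \citet{daniilidis2019}, which we include in the form we need. Steps~2 and~3 extend it to flows with multiplicative and additive perturbations.

\section{Conclusion}

For smooth fully connected networks and convex losses, the linearization error is controlled by the displacement of the linearized model. For cross-entropy its worst-case order is $\Lambda_t^3/n$, and that of the change in the NTK is $\Lambda_t^2/n$. These results concern gradient flow at fixed depth and on a fixed training set, and our constants grow at least exponentially in $NK$ through Lemma~\ref{lem:length}. The comparison is with the linearization at finite width, not with the infinite-width kernel. The lower bounds show optimality over the class of networks considered, and we do not claim them for every activation and dataset.

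\appendix

\section{Estimates at initialization}\label{app:init}

We use three standard Gaussian facts. Let $G$ be a standard Gaussian vector of any dimension.
\begin{itemize}
\item If $F$ is $1$-Lipschitz, then $\Pr(F(G)>\E F(G)+s)\le e^{-s^2/2}$ for $s\ge0$.
\item An $m\times m'$ standard Gaussian matrix has norm at most $\sqrt m+\sqrt{m'}+s$ with probability at least $1-e^{-s^2/2}$. See \citet{vershynin2018} for these two facts.
\item For $q\ge2$ and integrable $F\in C^1$, the $L^q$ Poincar\'e inequality \citep{pisier1986} states that
\begin{equation}\label{eq:poincare}
\E|F(G)-\E F(G)|^q\le C_q\,\E\norm{\nabla F(G)}^q,
\end{equation}
where $C_q$ depends only on $q$.
\end{itemize}
By the second fact, each moment of $\max_l\norm{\theta_0^l}/\sqrt n$ is bounded uniformly in $n$. Unless Assumption~\ref{ass:phi} is invoked, we only use that $\phi$ is $C^2$ with $\phi'$ and $\phi''$ bounded.

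\subsection{Derivatives of the network}

Fix an input $x$ and an output index $k$. Plain symbols are evaluated at $\theta_0$, and symbols with a tilde at $\theta=\theta_0+\Delta$. The entrywise product is $\odot$. The backward pass is
\begin{equation}\label{eq:back}
\delta^{L+1}=e_k,\qquad u^l=n^{-1/2}(W^{l+1})^\top\delta^{l+1},\qquad\delta^l=\phi'(z^l)\odot u^l\qquad(1\le l\le L).
\end{equation}
The gradient $j_{x,k}:=\nabla_\theta f_{\theta_0}(x)_k$ has blocks $\delta^l(h^{l-1})^\top$.

For a parameter direction $\xi$, let $\xi^l$ be its block in layer $l$ and $\xi^l_W$ the weight part of that block. The derivative $\zeta^l[\xi]$ of $z^l$ in direction $\xi$ satisfies
\begin{equation}\label{eq:tangent}
\zeta^1[\xi]=\xi^1h^0,\qquad
\zeta^{l+1}[\xi]=\xi^{l+1}h^l+n^{-1/2}W^{l+1}\bigl(\phi'(z^l)\odot\zeta^l[\xi]\bigr).
\end{equation}
Put $\chi^l=\phi'(\tilde z^l)-\phi'(z^l)$ and $D^l=\tilde\zeta^l[\xi]-\zeta^l[\xi]$. Then $D^1=0$ and
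\begin{align*}
\sqrt n\,D^{l+1}={}&\tilde W^{l+1}(\phi'(\tilde z^l)\odot D^l)+\xi_W^{l+1}(\phi(\tilde z^l)-\phi(z^l))\\
&+\tilde W^{l+1}(\chi^l\odot\zeta^l[\xi])+\Delta_W^{l+1}(\phi'(z^l)\odot\zeta^l[\xi]).
\end{align*}
Take the inner product with $\tilde\delta^{l+1}/\sqrt n$. The first term on the right becomes $\tilde\delta^l\cdot D^l$, so summing over $l$ gives the exact identity
\begin{equation}\label{eq:exact}
\begin{split}
\bigl((J_\theta(x)-J_{\theta_0}(x))\xi\bigr)_k=\sum_{l=1}^L\Bigl[\,&n^{-1/2}\,\tilde\delta^{l+1}\cdot\xi_W^{l+1}(\phi(\tilde z^l)-\phi(z^l))+\tilde u^l\cdot(\chi^l\odot\zeta^l[\xi])\\
&+n^{-1/2}\,\tilde\delta^{l+1}\cdot\Delta_W^{l+1}(\phi'(z^l)\odot\zeta^l[\xi])\Bigr].
\end{split}
\end{equation}
Setting $\Delta=s\xi'$ and differentiating at $s=0$ gives the parameter-Hessian of $f_\theta(x)_k$ at $\theta_0$:
\begin{equation}\label{eq:hess}
\begin{split}
H_{x,k}[\xi,\xi']=\sum_{l=1}^L\Bigl[\,&n^{-1/2}\,\delta^{l+1}\cdot\xi_W^{l+1}(\phi'(z^l)\odot\zeta^l[\xi'])+u^l\cdot(\phi''(z^l)\odot\zeta^l[\xi']\odot\zeta^l[\xi])\\
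&+n^{-1/2}\,\delta^{l+1}\cdot(\xi')_W^{l+1}(\phi'(z^l)\odot\zeta^l[\xi])\Bigr].
\end{split}
\end{equation}

Let $a_1,\dots,a_K\in\R^n$ be the rows of $W^{L+1}$. For hidden layers put $\bar u^l=\sqrt n\,u^l$, $\bar\delta^l=\sqrt n\,\delta^l$ and $\bar\zeta^l=\sqrt n\,\zeta^l$. For $j'=j_{x',k'}$, equation \eqref{eq:tangent} becomes
\begin{equation}\label{eq:zetabar}
\bar\zeta^l[j']=\bigl(h^{l-1}(x)\cdot h^{l-1}(x')\bigr)\bar\delta^l_{x',k'}+n^{-1/2}W^l\bigl(\phi'(z^{l-1})\odot\bar\zeta^{l-1}[j']\bigr),
\end{equation}
where the last term is absent for $l=1$. Since $\bar u^L=a_k$, equations \eqref{eq:back} and \eqref{eq:zetabar} show that
\begin{equation}\label{eq:Ba}
\text{each of $\bar u^l$ and $\bar\zeta^l[j']$ has the form }B(x,x')\,a_i\text{ for some }i.
\end{equation}
Here $B$ depends only on the hidden layers. It is a fixed finite sum of products of the matrices $W^l/\sqrt n$ with $2\le l\le L$, their transposes, the matrices $\diag\phi'(z^l)$ at $x$ or $x'$, and the scalars $h^l(x)\cdot h^l(x')$. For bounded inputs, $\norm B$ is therefore at most a fixed polynomial in $\max_{l\le L}\norm{\theta_0^l}/\sqrt n$.

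\subsection{Fourth moments of the backward and tangent passes}

\begin{lemma}\label{lem:four}
Under Assumption~\ref{ass:pd}, for $n\ge n_0$, with probability at least $1-\delta_0/2$,
\begin{equation}\label{eq:E1}
\max_l\norm{\theta_0^l}\le C\sqrt n,\qquad\norm{\bff_{\theta_0}}\le C,\qquad cI\preceq\bT\preceq CI,
\end{equation}
and for all $x,x'\in M$, all $k,k'$ and all $1\le l\le L$,
\begin{equation}\label{eq:E2}
\norm{u^l}_4\le Cn^{-1/4},\qquad\norm{\zeta^l[j_{x',k'}]}_4\le Cn^{-1/4}.
\end{equation}
\end{lemma}

\begin{proof}
The first bound in \eqref{eq:E1} is the Gaussian norm bound, and it gives $\norm{h^l}\le C$ on $M$ by induction. Given the hidden layers, $\bff_{\theta_0}$ is then a centered Gaussian with bounded covariance, which gives the second bound. The third follows from $\bT\to\Theta_{\bx,\bx}\succ0$.

Condition on hidden layers that satisfy the first bound. In \eqref{eq:Ba} we then have $\norm B\le C$, so the coordinates of $Ba_i$ are centered Gaussians of bounded variance and $\E\norm{Ba_i}_4\le Cn^{1/4}$. The map $a\mapsto\norm{Ba}_4$ is $C$-Lipschitz. Hence, for fixed $(x,x')$, we have $\norm{Ba_i}_4\le Cn^{1/4}$ except with probability $e^{-\sqrt n}$. Take a union bound over a $1/n$-net of $M^2$ with $O(n^{2d})$ points.

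The map $x\mapsto z^l(x)$ is $C\sqrt n$-Lipschitz, so $B$ is $C\sqrt n$-Lipschitz in operator norm. As $\norm{a_i}\le C\sqrt n$, moving to the nearest net point changes $\norm{Ba_i}_4$ by at most $C$. Dividing by $\sqrt n$ gives \eqref{eq:E2}.
\end{proof}

\subsection{The Hessian in gradient directions}

\begin{lemma}\label{lem:hess}
Under Assumption~\ref{ass:phi}, with probability at least $1-\delta_0/2$,
\begin{equation}\label{eq:E3}
|H_{x,k}[j_{x',k'},j_{x'',k''}]|\le C/n\qquad\text{for all }x,x',x''\in M\text{ and all }k,k',k''.
\end{equation}
\end{lemma}

\begin{proof}
Let $y=(x,x',x'')$ range over a ball $Q\subset\R^{3d}$ that contains $M^3$. We work with a small class of tensor programs in the sense of \citet{yang2020}. Related moment bounds for smooth programs appear in \citet{golikov2022}.

Call a random vector in $\R^n$, attached to a hidden layer and depending on $y$, \emph{admissible} if it is produced by a finite formula, independent of $n$, from the following rules.
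\begin{enumerate}
\item[(1)] The all-ones vector $\mathbf1$ in any layer, the biases $b^l$ in layer $l$, the columns of $W^1$ in layer $1$, and the $a_i$ in layer $L$ are admissible.
\item[(2)] Within a layer, we may take entrywise products, and linear combinations whose coefficients are deterministic polynomials in $y$.
\item[(3)] We may apply $W^l/\sqrt n$ or its transpose between layers $l-1$ and $l$, for $2\le l\le L$. We may apply $\mathbf1\mathbf1^\top/n$ between any two layers.
\item[(4)] We may apply $\phi$, $\phi'$ or $\phi''$ to $z^l(x)$, $z^l(x')$ or $z^l(x'')$. These vectors are themselves admissible, by induction on $l$.
\end{enumerate}
Permuting the neurons of a layer preserves the law of $\theta_0$ and permutes the coordinates of the admissible vectors of that layer. So the coordinates of an admissible vector are identically distributed. Constants $C_q$ below may depend on $q$ and on the formula, and are uniform in $n$ and $y\in Q$.

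\emph{Step 1: Moments.} Let $Dv$ be the Jacobian of $v$ in $\theta_0$, and let $\norm\cdot_{S_q}$ be the Schatten norm, the $\ell_q$ norm of the singular values. We claim that every admissible $v$ satisfies
\begin{equation}\label{eq:moments}
\E\norm v_q^q\le C_qn\quad\text{and}\quad\E\norm{Dv}_{S_q}^q\le C_qn\qquad\text{for all }q\ge2.
\end{equation}
We argue by induction on the formula. The claim is immediate for rule (1), for linear combinations, for the averaging matrix, and for the Lipschitz functions in rule (4). For products it follows from H\"older's inequality, because
\[
D(v\odot v')=\diag(v)Dv'+\diag(v')Dv,\qquad
\norm{\diag(v)Dv'}_{S_q}\le\norm v_{2q}\norm{Dv'}_{S_{2q}} .
\]
It remains to treat $v'=W^lv/\sqrt n$, the transposed case being identical. Here $Dv'$ is the sum of $W^lDv/\sqrt n$ and the map $\xi\mapsto\xi^l_Wv/\sqrt n$, whose $n$ singular values all equal $\norm v/\sqrt n$. Thus
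\[
\norm{Dv'}_{S_q}\le n^{-1/2}\norm{W^l}\,\norm{Dv}_{S_q}+\norm v_q .
\]
Cauchy--Schwarz and $\norm{Dv}_{S_q}^{2q}\le n\norm{Dv}_{S_{2q}}^{2q}$ give the second bound in \eqref{eq:moments}. Since the coordinates are identically distributed, $(\E v'_i)^2\le\E\norm{v'}^2/n\le C$. The diagonal of $Dv'(Dv')^\top$ is majorized by its eigenvalues, so $\sum_i\norm{\nabla v'_i}^q\le\norm{Dv'}_{S_q}^q$. Applying \eqref{eq:poincare} to each $v'_i$ and summing gives the first bound.

\emph{Step 2: Gradients in the output weights.} If $v,v'$ are admissible in the same layer, then $(\partial v/\partial a_i)^\top v'$ is admissible in layer $L$. This follows by induction on $v$. In rule (1) the result is $0$ or $v'$. For a product it is $(\partial v_1/\partial a_i)^\top(v_2\odot v')+(\partial v_2/\partial a_i)^\top(v_1\odot v')$. The matrices in rule (3) do not involve $a_i$ and are closed under transposition. In rule (4) the result is $0$.

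Write $\langle v,v'\rangle=v\cdot v'/n$, and let $\nabla_a$ be the gradient in $W^{L+1}$. By Step~1, every admissible $v$ therefore satisfies
\begin{equation}\label{eq:grada}
\E\norm{\nabla_a\langle\mathbf1,v\rangle}^q\le C_qn^{-q/2}.
\end{equation}

\emph{Step 3: Cancellation.} Put $j'=j_{x',k'}$, $j''=j_{x'',k''}$ and $S(y)=\sqrt n\,H_{x,k}[j',j'']$. By \eqref{eq:hess},
\begin{align*}
S=\sum_{l=1}^L\Bigl[\,&(\delta^{l+1}_{x,k}\cdot\delta^{l+1}_{x',k'})\,\langle\phi(z^l(x')),\phi'(z^l)\odot\bar\zeta^l[j'']\rangle
+\langle\phi''(z^l),\bar u^l\odot\bar\zeta^l[j']\odot\bar\zeta^l[j'']\rangle\\
&+(\delta^{l+1}_{x,k}\cdot\delta^{l+1}_{x'',k''})\,\langle\phi(z^l(x'')),\phi'(z^l)\odot\bar\zeta^l[j']\rangle\Bigr].
\end{align*}
For $l<L$ the prefactors have the form $\langle\bar\delta,\bar\delta'\rangle$ and are quadratic in $W^{L+1}$. For $l=L$ they equal $0$ or $1$. So $S=\langle\mathbf1,v\rangle$ for an admissible $v$. By \eqref{eq:Ba}, each term is homogeneous of degree one or three in $W^{L+1}$. Hence $S$, and each partial derivative $\partial S$ in $y$, has mean zero given the hidden layers.

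If an admissible vector is built without $\phi''$, its partial derivatives in $y$ are admissible. Therefore
\[
\partial S=\langle\mathbf1,v'\rangle+\sum_{l=1}^L\langle\phi'''(z^l)\odot\partial z^l,\ \bar u^l\odot\bar\zeta^l[j']\odot\bar\zeta^l[j'']\rangle
\]
with $v'$ admissible. By \eqref{eq:Ba}, the gradient of the last sum in $a_i$ is a sum of at most $3L$ terms $n^{-1}B^\top(\phi'''(z^l)\odot v'')$ with $v''$ admissible. Since $\phi'''$ is bounded and $\norm B$ has bounded moments, this gradient also obeys the bound in \eqref{eq:grada}. Applying \eqref{eq:poincare} conditionally on the hidden layers gives
\[
\E|S(y)|^q+\E\norm{\nabla_yS(y)}^q\le C_qn^{-q/2}\qquad(y\in Q).
\]
For $q>3d$, the Sobolev embedding gives $\sup_Q|S|^q\le C_q\int_Q(|S|^q+\norm{\nabla_yS}^q)\,dy$. Thus $\E\sup_Q|S|^q\le C_qn^{-q/2}$. Markov's inequality and a union bound over $k,k',k''$ finish the proof.
\end{proof}

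We let $\cE$ be the event that \eqref{eq:E1} and \eqref{eq:E2} hold and, under Assumption~\ref{ass:phi}, that \eqref{eq:E3} holds. Appendices~\ref{app:jac} to~\ref{app:lin} are deterministic on $\cE$.

\section{The Jacobian near the span of the initial gradients}\label{app:jac}

Let $V$ be the range of $\bJ_{\theta_0}^\top$. Decompose $\Delta=\theta-\theta_0$ as $v+w$ with $v\in V$ and $w\perp V$, and define
\begin{equation}
\varepsilon(\theta):=\Bigl(\frac{\norm v^2}{n}+\frac{\norm w}{\sqrt n}\Bigr)^{1/2}.
\end{equation}

\begin{lemma}\label{lem:jac}
On $\cE$, if $\varepsilon=\varepsilon(\theta)\le1$, then for all $x\in M$,
\begin{equation}\label{eq:J1}
\norm{J_\theta(x)}\le C,\qquad\norm{J_\theta(x)-J_{\theta_0}(x)}\le C\varepsilon .
\end{equation}
Under Assumption~\ref{ass:phi}, moreover, for all $x,x'\in M$,
\begin{equation}\label{eq:J2}
\norm{(J_\theta(x)-J_{\theta_0}(x))J_{\theta_0}(x')^\top}\le C\bigl(\varepsilon^2+\varepsilon/\sqrt n\bigr).
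\end{equation}
\end{lemma}

\begin{proof}
We have $\norm v\le\varepsilon\sqrt n$, $\norm w\le\varepsilon^2\sqrt n$ and $\norm\Delta\le2\varepsilon\sqrt n$. In particular $\norm{\theta^l}\le C\sqrt n$. Induction over the layers shows that $h^l,u^l,\delta^l$ and their versions with a tilde have norm at most $C$, and that $\norm{\tilde h^l-h^l}\le C\varepsilon$. This gives $\norm{J_\theta(x)}\le C$.

By \eqref{eq:E1}, $v$ is a combination of the $NK$ vectors $j_{\bx_i,k}$ with coefficients at most $C\norm v$ in absolute value. So \eqref{eq:E2} gives
\begin{equation}\label{eq:zetav}
\norm{\zeta^l[v]}_4\le C\varepsilon n^{1/4},\qquad\text{that is,}\qquad\norm{\zeta^l[v]\odot\zeta^l[v]}\le C\varepsilon^2\sqrt n .
\end{equation}

\emph{Step 1: The forward pass.} Define the remainders
\[
\rho^l=\tilde z^l-z^l-\zeta^l[v],\qquad\pi^l=\phi(\tilde z^l)-\phi(z^l)-\phi'(z^l)\odot\zeta^l[v].
\]
Comparing with $\phi(z^l+\zeta^l[v])$ gives $|\pi^l|\le C(|\rho^l|+|\zeta^l[v]|^2)$ entrywise. Also $\rho^1=w^1h^0$ and
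\[
\rho^{l+1}=w^{l+1}\tilde h^l+v^{l+1}(\tilde h^l-h^l)+n^{-1/2}W^{l+1}\pi^l .
\]
By \eqref{eq:zetav} and induction,
\begin{equation}\label{eq:rho}
\norm{\rho^l}+\norm{\pi^l}\le C\varepsilon^2\sqrt n\qquad(1\le l\le L).
\end{equation}

\emph{Step 2: The backward pass.} As $\phi'$ is both bounded and Lipschitz, $|\chi^l|\le C(|\zeta^l[v]|+\min\{|\rho^l|,1\})$ entrywise. Moreover $\sum_i\min\{|\rho^l_i|,1\}^4\le\norm{\rho^l}^2\le C\varepsilon^4n$. Hence $\norm{\chi^l}_4\le C\varepsilon n^{1/4}$. With $j'=j_{x',k'}$, H\"older's inequality and \eqref{eq:E2} give
\begin{equation}\label{eq:chi}
\norm{\chi^l\odot u^l}+\norm{\chi^l\odot\zeta^l[j']}\le C\varepsilon .
\end{equation}
Now $\tilde\delta^{L+1}=\delta^{L+1}$, and
\begin{align*}
\tilde u^l-u^l&=n^{-1/2}(\tilde W^{l+1})^\top(\tilde\delta^{l+1}-\delta^{l+1})+n^{-1/2}(\Delta_W^{l+1})^\top\delta^{l+1},\\
\tilde\delta^l-\delta^l&=\phi'(\tilde z^l)\odot(\tilde u^l-u^l)+\chi^l\odot u^l .
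\end{align*}
Downward induction gives $\norm{\tilde u^l-u^l}+\norm{\tilde\delta^l-\delta^l}\le C\varepsilon$. The gradient has blocks $\delta^l(h^{l-1})^\top$, so \eqref{eq:J1} follows.

\emph{Step 3: Gradient directions.} Take $\xi=j'$ in \eqref{eq:exact}, and recall that $\norm{j'}$ and $\norm{\zeta^l[j']}$ are at most $C$. We make four successive replacements, each of which changes the sum by at most $C\varepsilon^2$.
\begin{itemize}
\item Replace $\tilde\delta^{l+1}$ and $\tilde u^l$ by $\delta^{l+1}$ and $u^l$. They change by $O(\varepsilon)$, and each is paired with a vector of norm $O(\varepsilon)$ once the factors $n^{-1/2}$ are included. For the middle term this is \eqref{eq:chi}.
\item In the first term, replace $\phi(\tilde z^l)-\phi(z^l)$ by $\phi'(z^l)\odot\zeta^l[v]$, using \eqref{eq:rho}.
\item In the second term, replace $\chi^l$ by $\phi''(z^l)\odot\zeta^l[v]$. Since $\phi''$ and $\phi'''$ are bounded, the difference is entrywise at most $C(|\rho^l|+|\zeta^l[v]|^2)$, so it has norm at most $C\varepsilon^2\sqrt n$. It is paired with $u^l\odot\zeta^l[j']$, which has norm at most $C/\sqrt n$ by \eqref{eq:E2}.
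\item In the third term, replace $\Delta$ by $v$, using $\norm w\le\varepsilon^2\sqrt n$.
\end{itemize}
By \eqref{eq:hess} the result is $H_{x,k}[j',v]$. By \eqref{eq:E3} its absolute value is at most $C\norm v/n\le C\varepsilon/\sqrt n$. This proves \eqref{eq:J2}.
\end{proof}

\section{The length of perturbed convex gradient flows}\label{app:length}

\begin{lemma}\label{lem:length}
For every $m\ge1$ there are $\omega\in(0,\frac14]$ and $C_m$, depending only on $m$, with the following property. Let $G:\R^m\to\R$ be convex and $C^1$, let $I$ be a compact interval, and let $b\ge0$. If a $C^1$ curve $F:I\to\R^m$ satisfies
\[
\norm{\dot F_t+\nabla G(F_t)}\le\omega\norm{\nabla G(F_t)}+b\qquad(t\in I),
\]
then $\int_I\norm{\nabla G(F_t)}\,dt\le C_m\bigl(\diam F(I)+b\,|I|\bigr)$.
\end{lemma}

\begin{proof}
Let $\lambda=1/(2m+2)$, and let $\mathcal N$ be a finite $(\sqrt\lambda/2)$-net of the unit sphere. Set $M_0=40|\mathcal N|/\sqrt\lambda$ and $\omega=\lambda/(8M_0)$. For a curve $\gamma$ write $d(s,s')=\norm{\gamma(s)-\gamma(s')}$.

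\emph{Step 1.} Let $\gamma:[0,S]\to\R^m$ be continuous and injective, and suppose that
\begin{equation}\label{eq:lambdacurve}
d(s_2,s_3)\le d(s_1,s_3)+\lambda\,d(s_1,s_2)\qquad\text{whenever }s_1\le s_2\le s_3 .
\end{equation}
Following \citet{daniilidis2019}, we show that $\gamma$ has length at most $M_0\,d(0,S)$. First, the triangle inequality and \eqref{eq:lambdacurve} give
\begin{equation}\label{eq:four}
d(s_1,s_2)\le4\,d(s_1,s_3).
\end{equation}

Fix $s<S$, and let $\Sigma$ be the set of unit vectors pointing from $\gamma(s)$ to later points of the curve. By \eqref{eq:lambdacurve} and the law of cosines, any two of them have inner product at least $-\lambda$. By Carath\'eodory's theorem, a point in the convex hull of $\Sigma$ is a convex combination of $m+1$ of them, so its squared norm is at least $1/(m+1)-\lambda=\lambda$. The direction of the point of least norm in the closed convex hull thus has inner product at least $\sqrt\lambda$ with all of $\Sigma$. Hence some $e\in\mathcal N$ satisfies
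\[
e\cdot(\gamma(u)-\gamma(s))\ge\tfrac12\sqrt\lambda\,d(s,u)\qquad\text{for all }u\ge s .
\]
Define $\Phi(s)=\sum_{e\in\mathcal N}\min_{u\in[s,S]}e\cdot\gamma(u)$. Every summand is nondecreasing. Using the vector $e$ just found and \eqref{eq:four}, we get $\Phi(s')-\Phi(s)\ge\frac18\sqrt\lambda\,d(s,s')$ for all $s'>s$. On the other hand,
\[
\Phi(S)-\Phi(0)\le|\mathcal N|\max_ud(u,S)\le5|\mathcal N|\,d(0,S).
\]
Summing over partitions proves the claim.

\emph{Step 2.} Write $r_t=\nabla G(F_t)$. Suppose that $r_t\ne0$ and $\norm{\dot F_t+r_t}\le2\omega\norm{r_t}$ on a compact interval. We show that the corresponding arc has length at most $M_0$ times the distance between its endpoints.

On this interval $\norm{\dot F_t}\ge\norm{r_t}/2$, and $G(F_t)$ is strictly decreasing. So the arc has an injective $C^1$ parametrization $\gamma$ by arc length, and $\gamma'$ is within $4\omega$ of $-r/\norm r$. By convexity, $-\nabla G(\gamma(s))\cdot(\gamma(s_3)-\gamma(s))\ge0$ for $s<s_3$. Therefore $\partial_sd(s,s_3)\le4\omega$, and
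\begin{equation}\label{eq:eel}
d(s_2,s_3)\le d(s_1,s_3)+4\omega(s_2-s_1)\qquad(s_1\le s_2\le s_3).
\end{equation}
Let $\psi(\ell)$ be the supremum of $(s'-s)/d(s,s')$ over $0<s'-s\le\ell$. This ratio extends continuously to $s=s'$ with value $1$, so $\psi$ is continuous and $\psi(0+)=1$. If $\psi(\ell)\le2M_0$, then \eqref{eq:eel} implies \eqref{eq:lambdacurve} on every subarc of length at most $\ell$, because $8\omega M_0=\lambda$. Step~1 then gives $\psi(\ell)\le M_0$. So $\psi$ takes no value in $(M_0,2M_0]$, and by continuity $\psi\le M_0$ everywhere.

\emph{Step 3.} Let $I=[t_0,t_1]$ and $D=\diam F(I)$. Let $\tau$ be the first time at which $\norm{r_\tau}\le b/\omega$, or $t_1$ if there is none. Step~2 applies on compact subintervals of $[t_0,\tau)$, so $\int_{t_0}^\tau\norm{r_t}\,dt\le2M_0D$.

Suppose that $\tau<t_1$. At all times,
\[
\tfrac{d}{dt}G(F_t)\le-(1-\omega)\norm{r_t}^2+b\norm{r_t}\le-\tfrac12\norm{r_t}^2+b^2 .
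\]
By convexity, $G(F_\tau)-G(F_{t_1})\le\norm{r_\tau}D\le bD/\omega$. Hence $\int_\tau^{t_1}\norm{r_t}^2dt\le2bD/\omega+2b^2|I|$. By Cauchy--Schwarz,
\[
\int_\tau^{t_1}\norm{r_t}\,dt\le\bigl(2b|I|D/\omega+2b^2|I|^2\bigr)^{1/2}\le C_m(D+b|I|).\qedhere
\]
\end{proof}

\section{Proof of the main theorem}\label{app:main}

We first bound all errors by the accumulated loss gradient, and then bound that quantity by $R_t$. Write $r_t=\nabla\cC(\bff_{\theta_t})$, and $\Delta_t=\theta_t-\theta_0=v_t+w_t$ as in Appendix~\ref{app:jac}. For $T$ in the interval of existence of the flow, define
\begin{equation}
A_T:=\sup_{t\le T}\int_0^te^{-\beta(t-s)}\norm{r_s}\,ds .
\end{equation}
In the next three lemmas we work on $\cE$ and assume $A:=A_T\le c_0\sqrt n$. Here $c_0\le1$ is a sufficiently small constant, and the constants $C$ do not depend on it. We set
\[
\kappa:=\frac{A+A^2}{n}\quad\text{under Assumption~\ref{ass:phi}},\qquad\kappa:=\frac{A}{\sqrt n}\quad\text{in the $C^2$ case}.
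\]
In both cases $A^2/n\le\kappa\le2A/\sqrt n\le2c_0$.

\subsection{Lazy training}

\begin{lemma}\label{lem:tube}
For $t\le T$ and $x,x'\in M$ we have $\varepsilon(\theta_t)\le CA/\sqrt n$ and
\begin{gather}
\norm{\hat\Theta_{\theta_t}(x,x')-\hat\Theta_{\theta_0}(x,x')}\le C\kappa,\label{eq:kappa}\\
\norm{f_{\theta_t}(x)-f^\lin_{\theta_t}(x)}+\norm{J_{\theta_t}(x)\Delta_t-(f_{\theta_t}(x)-f_{\theta_0}(x))}\le C\kappa A.\label{eq:taylor}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{eq:flow}, $\Delta_t=-\int_0^te^{-\beta(t-s)}\bJ_{\theta_s}^\top r_s\,ds$. Consider an initial subinterval of $[0,T]$ on which $\varepsilon(\theta_t)\le1$, and let $\bar\varepsilon$ be the maximum of $\varepsilon(\theta_t)$ there. Since $\bJ_{\theta_0}^\top r_s\in V$, the bounds \eqref{eq:J1} give $\norm{v_t}\le CA$ and $\norm{w_t}\le CA\bar\varepsilon$. Thus
\[
\bar\varepsilon^2\le CA^2/n+C\bar\varepsilon A/\sqrt n,
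\]
so $\bar\varepsilon\le CA/\sqrt n$. This is at most $1/2$ for small $c_0$, so by continuity the bound holds on all of $[0,T]$. In particular $\norm{w_t}\le CA^2/\sqrt n$.

Let $\theta=\theta_0+s\Delta_t$ with $s\in[0,1]$, so that $\varepsilon(\theta)\le\varepsilon(\theta_t)$. Put $Y(x)=J_\theta(x)-J_{\theta_0}(x)$. Lemma~\ref{lem:jac} gives $\norm{Y(x)}\le CA/\sqrt n$ and $\norm{Y(x)J_{\theta_0}(x')^\top}\le C\kappa$. For $s=1$, the change of the NTK equals
\[
Y(x)J_{\theta_0}(x')^\top+J_{\theta_0}(x)Y(x')^\top+Y(x)Y(x')^\top,
\]
which proves \eqref{eq:kappa}. Next, $v_t=\bJ_{\theta_0}^\top\alpha$ with $\norm\alpha\le CA$, so
\[
\norm{Y(x)\Delta_t}\le C\kappa A+CA^3/n\le C\kappa A .
\]
Integrating over $s$ bounds the first term of \eqref{eq:taylor}. Combining that with the case $s=1$ bounds the second.
\end{proof}

\subsection{Closeness to the linearized flow}

\begin{lemma}\label{lem:close}
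For $t\le T$ we have $\sup_{x\in M}\norm{f_{\theta_t}(x)-g_t(x)}\le C\kappa A$ and $\norm{\theta_t-\theta^\lin_t}\le CA^2/\sqrt n$.
\end{lemma}

\begin{proof}
The chain rule gives $\frac d{dt}f_{\theta_t}(x)=-\hat\Theta_{\theta_t}(x,\bx)r_t-\beta J_{\theta_t}(x)\Delta_t$. By Lemma~\ref{lem:tube},
\begin{equation}\label{eq:perturbed}
\tfrac d{dt}f_{\theta_t}(x)=-\hat\Theta_{\theta_0}(x,\bx)r_t-\beta(f_{\theta_t}(x)-f_{\theta_0}(x))+E_t(x),\qquad
\norm{E_t(x)}\le C\kappa(\norm{r_t}+\beta A).
\end{equation}
In particular,
\begin{equation}\label{eq:Eint}
\int_0^te^{-\beta(t-s)}\sup_{x\in M}\norm{E_s(x)}\,ds\le C\kappa A .
\end{equation}
The function $g_t$ solves the same equation with $\nabla\cC(g_t(\bx))$ in place of $r_t$ and no error term.

Let $e_t=f_{\theta_t}-g_t$ and $\norm\bz_*=\norm{\bT^{-1/2}\bz}$. Convexity gives $e_t(\bx)\cdot(r_t-\nabla\cC(g_t(\bx)))\ge0$, and so
\[
\tfrac12\tfrac d{dt}\norm{e_t(\bx)}_*^2\le-\beta\norm{e_t(\bx)}_*^2+\norm{e_t(\bx)}_*\norm{E_t(\bx)}_* .
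\]
Gronwall's inequality and \eqref{eq:Eint} give $\norm{e_t(\bx)}\le C\kappa A$.

For a test input $x$, put $P_x=\hat\Theta_{\theta_0}(x,\bx)\bT^{-1}$, which has norm at most $C$. The loss gradients cancel in the derivative of $y_t=e_t(x)-P_xe_t(\bx)$:
\[
\dot y_t=-\beta y_t+E_t(x)-P_xE_t(\bx),\qquad y_0=0 .
\]
So $\norm{y_t}\le C\kappa A$ by \eqref{eq:Eint}, which proves the first claim.

Finally, $\theta^\lin_t-\theta_0\in V$, and $\bJ_{\theta_0}$ maps $v_t-(\theta^\lin_t-\theta_0)$ to $f^\lin_{\theta_t}(\bx)-g_t(\bx)$. The latter has norm at most $C\kappa A$ by \eqref{eq:taylor} and the first claim. Since $\bT\succeq cI$, we get $\norm{\theta_t-\theta^\lin_t}\le C\kappa A+\norm{w_t}\le CA^2/\sqrt n$.
\end{proof}

\subsection{Bounding the accumulated loss gradient}

\begin{lemma}\label{lem:AR}
There is a constant $C_1$ such that $A_T\le C_1R_T$.
\end{lemma}

\begin{proof}
Put $F_t=\bT^{-1/2}\bff_{\theta_t}$ and $G(F)=\cC(\bT^{1/2}F)$. Then $G$ is convex and $\nabla G(F_t)=\bT^{1/2}r_t$. By Lemma~\ref{lem:close}, $\norm{F_t-F_0}\le C(R_T+\kappa A)$ on $[0,T]$. Equation \eqref{eq:perturbed} at the training inputs therefore gives
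\[
\norm{\dot F_t+\nabla G(F_t)}\le C\kappa\norm{\nabla G(F_t)}+C\beta(R_T+\kappa A).
\]
For small $c_0$ we have $C\kappa\le\omega$, so Lemma~\ref{lem:length} applies with $m=NK$. On every interval $I\subset[0,T]$ with $\beta|I|\le1$ it gives
\[
\int_I\norm{r_s}\,ds\le C(R_T+\kappa A).
\]
If $\beta=0$, take $I=[0,T]$. If $\beta>0$, cut $[0,t]$ into intervals of length $1/\beta$, starting from $t$ and with a possibly shorter last piece, and sum the weights $1,e^{-1},e^{-2},\dots$. In both cases $A\le C(R_T+\kappa A)$. For small $c_0$ we have $C\kappa\le1/2$, and the last term is absorbed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $c=c_0/(2C_1)$ and suppose that $R_t\le c\sqrt n$. The function $T\mapsto A_T$ is continuous and starts at zero. If it reached $c_0\sqrt n$ at some $T\le t$, Lemma~\ref{lem:AR} would give $A_T\le c_0\sqrt n/2$, a contradiction. So $A_T<c_0\sqrt n$ for all $T\le t$ at which the flow exists. By Lemma~\ref{lem:tube} the flow stays in a bounded set, so it exists on $[0,t]$, and $A_t\le C_1R_t$. Inserting this into Lemma~\ref{lem:close} and \eqref{eq:kappa} proves all claims.
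\end{proof}

\section{Proofs for the linearized dynamics}\label{app:lin}

\begin{proof}[Proof of Lemma~\ref{lem:radius}]
The bound on $\bff_{\theta_0}$ is part of \eqref{eq:E1}.

(a) The linearized objective is $\beta$-strongly convex and does not increase along \eqref{eq:linflow}. Hence
\[
\tfrac\beta2\norm{\theta^\lin_t-\theta_0}^2\le\norm{\bJ_{\theta_0}^\top\nabla\cC(\bff_{\theta_0})}\,\norm{\theta^\lin_t-\theta_0}.
\]

(b) Let $\theta^*=\theta_0+\bJ_{\theta_0}^\top\bT^{-1}(\bz-\bff_{\theta_0})$. Then $f^\lin_{\theta^*}(\bx)=\bz$ and $\norm{\theta^*-\theta_0}\le C\norm{\bz-\bff_{\theta_0}}$. Put $y_t=\norm{\theta^\lin_t-\theta^*}^2-\norm{\theta_0-\theta^*}^2$. We have $2(\theta^\lin_t-\theta_0)\cdot(\theta^\lin_t-\theta^*)\ge y_t$, so by convexity
\[
\dot y_t\le2\bigl(\cC(\bz)-\cC(g_t(\bx))\bigr)-\beta y_t\le2(\cC(\bz)-\inf\cC)-\beta y_t .
\]
As $y_0=0$, this gives $y_t\le2\min\{t,1/\beta\}(\cC(\bz)-\inf\cC)$. The triangle inequality finishes the proof.
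\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ce}]
Let $\tau=\min\{t,1/\beta\}$ and $s=1/(1+\tau)$, and choose $\bz_{ik}=\log(\bp_{ik}+s)$. Since $\max\{p_{\min},s\}\le\bp_{ik}+s\le2$, we have $|\bz_{ik}|\le\Lambda_t$. The infimum of $\cC$ is the sum of the entropies of the targets, and $\smx(\bz_i)_k=(\bp_{ik}+s)/(1+Ks)$. Therefore
\[
\cC(\bz)-\inf\cC=\sum_{i,k}\bp_{ik}\log\frac{\bp_{ik}(1+Ks)}{\bp_{ik}+s}\le NKs .
\]
With a reference class $0$, subtract $\log(\bp_{i0}+s)$ from each $\bz_{ik}$. The same bounds then hold with $2\Lambda_t$ and $K+1$. Since $\tau s\le1$ and $\Lambda_t\ge\log2$, Lemma~\ref{lem:radius}(b) gives $R_t\le C\Lambda_t$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\section{Proof of the lower bounds}\label{app:lower}

We prove Theorem~\ref{thm:lower}. The test input is chosen so that its limiting NTK with the training input vanishes. The linearized logit then stays bounded, while the logit of the network acquires a cubic term.

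\subsection{Choice of the inputs}

The network is $f_\theta(x)=b^{\mathrm{out}}+n^{-1/2}\sum_ia_i\sin(w_ix+b_i)$. For $x_1\ge2$, put $x_*=-x_1-2/x_1$ and $q=1+x_1^2\ge5$. For each neuron define
\[
y=(wx_1+b)/\sqrt q,\qquad\nu=2b-2w/x_1,\qquad\vartheta=(a,y).
\]
Then $a$, $y$ and a multiple of $\nu$ are orthonormal coordinates for its parameters, and they are independent at initialization. The contributions of the neuron at $x_1$ and $x_*$ are $n^{-1/2}$ times
\[
U(\vartheta)=a\sin(\sqrt q\,y)\qquad\text{and}\qquad U_*(\vartheta)=a\sin(\nu-\sqrt q\,y).
\]
Training leaves $\nu$ unchanged. As $\nu$ is a centered Gaussian of variance $4+4/x_1^2$,
\begin{equation}\label{eq:mu}
\E_\nu U_*=-\mu U,\qquad\mu=\exp(-2-2/x_1^2).
\end{equation}

Let $j$, $H$ and $T$ be the first three derivative tensors of $U$ at the initial value of $\vartheta$. With $z=\sqrt q\,y\sim\mathcal N(0,q)$, we have $j=(\sin z,\sqrt q\,a\cos z)$ and $\E\norm j^2\in[q/2,q]$. By \eqref{eq:mu},
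\[
\E\,\hat\Theta_{\theta_0}(x_*,x_1)=1-\mu\,\E\norm j^2 .
\]
This is continuous in $x_1$. It is positive at $x_1=2$, because $5e^{-5/2}<1$, and it tends to $-\infty$ as $x_1\to\infty$. We fix $x_1>2$ at which it vanishes, and take $M=\{x_1,x_*\}$.

Below we use finitely many averages over the neurons of fixed functions of their initial parameters, all of finite variance. We work on the intersection of $\cE$, taken with $\delta_0/2$, and the event that each of these averages is within $C/\sqrt n$ of its mean. By Chebyshev's inequality this has probability at least $1-\delta_0$. In particular,
\begin{equation}\label{eq:orth}
|\hat\Theta_{\theta_0}(x_*,x_1)|\le C/\sqrt n .
\end{equation}

\subsection{The size of the displacement}

Let $s$ and $s^\lin$ be the changes of $b^{\mathrm{out}}$ at time $t$ under \eqref{eq:flow} and \eqref{eq:linflow}. Since $V$ is one-dimensional, $\theta^\lin_t-\theta_0=s^\lin\bJ_{\theta_0}^\top$. Hence
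\begin{equation}\label{eq:glin}
g_t(x_*)=f_{\theta_0}(x_*)+s^\lin\,\hat\Theta_{\theta_0}(x_*,x_1),
\end{equation}
and as a function of time $s^\lin$ solves
\[
\dot s^\lin=\sigma\bigl(-f_{\theta_0}(x_1)-\bT s^\lin\bigr)-p_{\min}-\beta s^\lin,\qquad s^\lin(0)=0 .
\]
Let $\tau=\min\{t,1/\beta,1/p_{\min}\}$, which is large when $\Lambda_*$ is. Fix a constant $c_1>0$ with $c_1\bT\le1/2$ on $\cE$. For $0\le s^\lin\le c_1\log\tau$, the right-hand side is at least
\[
c_2\tau^{-1/2}-(1+c_1\log\tau)/\tau\ge\tfrac12c_2\tau^{-1/2},
\]
with a constant $c_2>0$. So $s^\lin$ passes $c_1\log\tau$ before time $\tau\le t$ and never returns below it.

Theorems~\ref{thm:main} and~\ref{thm:ce} give $|s^\lin|\le C\Lambda_t$ and $|s-s^\lin|\le C\Lambda_t^2/\sqrt n$. In case (ii) they also show that the flow is bounded, and these bounds pass to its limit points. If $\Lambda_*$ is large and $\Lambda_t/\sqrt n$ is small, we conclude that, for a constant $c_3>0$,
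\begin{equation}\label{eq:s}
1\le c_3\Lambda_t\le s\le C\Lambda_t\le\sqrt n,\qquad|s-s^\lin|\le Cs^2/\sqrt n .
\end{equation}

\subsection{Expansion of the trained network}

Put $\epsilon=s/\sqrt n\le1$, and let $\Delta$ be the change of $\vartheta$ for one neuron. In case (i), $\dot\vartheta=\dot s\,\nabla U(\vartheta)/\sqrt n$, so the neuron sits at time $\epsilon$ of the flow of the vector field $\nabla U$. In case (ii), a limit point of a bounded gradient flow is stationary, and the stationarity equations give $\Delta=\epsilon\nabla U(\vartheta+\Delta)$.

In both cases $a$ changes by at most $\epsilon$, and hence $\norm\Delta\le C\epsilon(1+|a|)$. Each derivative of $U$ or $U_*$ is bounded by a constant times $1+|a|$. Taylor's formula, with repeated substitution in case (ii), gives
\[
\Delta=\epsilon j+\alpha\epsilon^2Hj+\epsilon^3\bigl(\alpha'H^2j+\alpha''T[j,j]\bigr)+O(\epsilon^4).
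\]
Here $(\alpha,\alpha',\alpha'')$ equals $(\frac12,\frac16,\frac16)$ in case (i) and $(1,1,\frac12)$ in case (ii). In this display and the next two, the implied constants are fixed polynomials in the initial value of $|a|$. With $\Gamma_\alpha=(1+2\alpha)\norm{Hj}^2+T[j,j,j]$, substitution gives
\begin{align}
U(\vartheta+\Delta)-U(\vartheta)&=\epsilon\norm j^2+(\alpha+\tfrac12)\epsilon^2\,j\cdot Hj+\tfrac{2\alpha}3\epsilon^3\Gamma_\alpha+O(\epsilon^4),\label{eq:Uexp}\\
\norm{\nabla U(\vartheta+\Delta)}^2-\norm j^2&=2\epsilon\,j\cdot Hj+\epsilon^2\Gamma_\alpha+O(\epsilon^3).\label{eq:Kexp}
\end{align}
The quantity $j\cdot Hj=(2qa-q^2a^3)\sin z\cos^2z$ is odd in $a$, so it has mean zero.

We check that $\gamma_\alpha:=\E\Gamma_\alpha$ is nonzero. Direct differentiation gives
\[
\norm{Hj}^2=q^2a^2\cos^4z+q(1-qa^2)^2\sin^2z\cos^2z,\qquad
T[j,j,j]=-3q^2a^2\sin^2z\cos^2z-q^3a^4\cos^4z .
\]
Let $P=\E\sin^2z\cos^2z=(1-e^{-8q})/8$ and $Q=\E\cos^4z=(3+4e^{-2q}+e^{-8q})/8$. For $q\ge5$,
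\begin{align*}
\gamma_{1/2}&=q(3q-2)\bigl((2q-1)P-qQ\bigr)\le-\tfrac18q(3q-2)(q+1)<0,\\
\tfrac13\gamma_1&=(q-3q^2+3q^3)P-(q^3-q^2)Q\ge\tfrac18q-q^3e^{-2q}>0 .
\end{align*}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We have $\hat\Theta_\theta(x_1,x_1)=1+n^{-1}\sum_i\norm{\nabla U(\vartheta_i)}^2$. Averaging \eqref{eq:Kexp} over the neurons gives
\begin{equation}\label{eq:Kfinal}
\hat\Theta_{\theta_t}(x_1,x_1)-\hat\Theta_{\theta_0}(x_1,x_1)=\frac{s^2}n\Bigl(\gamma_\alpha+O\Bigl(\frac1s+\frac s{\sqrt n}\Bigr)\Bigr).
\end{equation}
Expand $U_*(\vartheta+\Delta)-U_*(\vartheta)$ to third order in the same way. Since $\Delta$ is a function of $\epsilon$ and $\vartheta$ up to the remainder, \eqref{eq:mu} shows that the means of the coefficients are $-\mu$ times those in \eqref{eq:Uexp}. The first-order terms and the output bias together contribute exactly $s\,\hat\Theta_{\theta_0}(x_*,x_1)$. Thus
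\[
f_{\theta_t}(x_*)=f_{\theta_0}(x_*)+s\,\hat\Theta_{\theta_0}(x_*,x_1)-\frac{2\alpha\mu\gamma_\alpha}3\,\frac{s^3}n+O\Bigl(\frac{s^2}n+\frac{s^4}{n^{3/2}}\Bigr).
\]
By \eqref{eq:orth} and \eqref{eq:s}, $(s-s^\lin)\hat\Theta_{\theta_0}(x_*,x_1)=O(s^2/n)$. Subtracting \eqref{eq:glin} gives
\begin{equation}\label{eq:ffinal}
f_{\theta_t}(x_*)-g_t(x_*)=-\frac{s^3}n\Bigl(\frac{2\alpha\mu\gamma_\alpha}3+O\Bigl(\frac1s+\frac s{\sqrt n}\Bigr)\Bigr).
\end{equation}
Choose $\Lambda_*$ large and $c$ small. By \eqref{eq:s}, the error terms in \eqref{eq:Kfinal} and \eqref{eq:ffinal} are then at most half of the leading terms in absolute value. This proves the bounds for the NTK and the logit.

Finally, $|g_t(x_*)|\le C$. This follows from \eqref{eq:glin}, \eqref{eq:orth} and $|f_{\theta_0}(x_*)|\le C$, where the last bound holds because $f_{\theta_0}(x_*)-f_{\theta_0}(x_1)$ is $\sqrt n$ times an average with mean zero. Since $\sigma$ is increasing and $\sigma'$ is bounded below on $[-C-1,C+1]$,
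\[
|\sigma(f_{\theta_t}(x_*))-\sigma(g_t(x_*))|\ge c\min\{1,|f_{\theta_t}(x_*)-g_t(x_*)|\}.
\]
This proves the bound for the probabilities.
\end{proof}

\end{document}
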